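\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}

\renewcommand{\L}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\Tr}{Trace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Accelerated Givens Coordinate Descent\\ for Rotation Matrix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Givens coordinate descent learns an $n\times n$ rotation matrix by applying one layer of disjoint plane rotations per step. For an $\eta$-smooth loss that is geodesically convex on its initial level set, Jiang et al.\ (2022) proved an error bound of $O(n^3\eta/k)$ after $k$ steps. Under the same assumptions, we obtain expected error $O(n^2\eta D^2/k^2)$, where $D\le\pi\sqrt n$ is the radius of the level set. The method alternates ordinary random Givens steps with an occasional reflection $XW^\top X$. It needs no dense matrix exponential, logarithm, inverse or SVD, and its amortized arithmetic per step has the same order as before. Up to logarithmic factors and a term of order $1/k^4$, the constant $\eta$ can be replaced by the smoothness constant along Givens layers, which can be smaller by a factor of order $n$. For $n\le k\le cn^2$, the rate $n^2\eta D^2/k^2$ is optimal among zero-respecting methods, however they select coordinates.
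\end{abstract}

\section{Introduction}

Product quantization (PQ) compresses embeddings more accurately when they are rotated first \citep{ge}. If the index is trained together with a retrieval model, the rotation has to be learned by an iterative method that stays on the group $SO(n)$. For this purpose \citet{jiang} proposed Givens coordinate descent (GCD). Its random variant, GCD-R, draws $n/2$ disjoint pairs of axes and takes a gradient step in each of the corresponding planes.

Their main theorem concerns an $\eta$-smooth loss $\L$ that is geodesically convex on the level set of the starting point $G_0$. With $\L^*=\min\L$ and $F_0=\L(G_0)-\L^*$, it bounds the expected error after $k$ steps by
\begin{equation}\label{eq:old}
\Big(\frac{k}{D_n^2(n-1)\eta}+\frac1{F_0}\Big)^{-1},\qquad D_n=n\pi .
\end{equation}
Their argument also gives $O(n\eta D^2/k)$, where $D$ is the radius of the level set. We show that the same inexpensive steps can be arranged to converge at the rate $1/k^2$.

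\subsection{Coordinate Methods}

\textbf{Coordinate Descent on Manifolds.} \citet{shalit} analyzed descent by single random Givens rotations. \citet{gutman} treated general tangent subspaces, including geodesically convex losses, and \citet{han24} covered many matrix manifolds. \citet{han25} update random submanifolds and report experiments with momentum. \citet{xu} studies exact Givens steps for least squares. To our knowledge, the best rate in this literature for smooth geodesically convex losses is of order $1/k$.

\textbf{Euclidean Acceleration.} In Euclidean space, random coordinate descent can be accelerated to $1/k^2$ with coordinate-wise smoothness constants \citep{nesterov12}. Its cheap implementations store the iterate as a linear combination of two vectors \citep{lee,fercoq}, which does not preserve orthogonality. Another approach extrapolates only between epochs of a basic method, as in Catalyst \citep{lin,pasechnyuk} and Katyusha~X \citep{allenzhu}. We borrow from these works the idea of treating an epoch as one large step.

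\subsection{Momentum Methods}

\textbf{Riemannian Acceleration.} Accelerated methods with full gradients are known on manifolds. \citet{kim} assume that the iterates remain in a given convex domain. \citet{zhou} proves such containment when the loss is convex around a whole ball, whose radius is limited by the curvature. \citet{kong} analyze momentum on Lie groups under local strong convexity. These methods use the full gradient and the exponential map at each iteration, and their bounds involve the global smoothness constant and the curvature.

\textbf{Frictionless Momentum.} We use momentum with coefficient one and restart it from rest. \citet{fu} and \citet{wang} showed that this kind of Hamiltonian dynamics accelerates Euclidean convex optimization. Our pairing of an energy bound with the second difference of a squared distance is a discrete version of the classical virial argument, close in spirit to the trajectory averaging of \citet{wang}. Restarts triggered by loss values were studied by \citet{odonoghue}.

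\subsection{Our Contributions}

We introduce Givens coordinate descent with momentum, \textbf{GCD-M}.
\begin{itemize}
\item \emph{Algorithm.} Momentum is carried by a reflection, which costs two matrix products once every $\Omega(n)$ Givens steps. Derivatives are only evaluated inside the initial level set.
\item \emph{Upper bound.} Theorem~\ref{thm:main} improves \eqref{eq:old} to $O(n^2\eta D^2/k^2)$, with no curvature factor and no restriction on $D$. It also gives a bound whose leading term has the coordinate smoothness constant in place of $\eta$, at the price of a logarithmic factor.
\item \emph{Lower bound.} Theorem~\ref{thm:lower} matches the rate $n^2\eta D^2/k^2$, for $n\le k\le cn^2$, in a class of methods that allows arbitrary adaptive choices of coordinates.
\end{itemize}

\section{Method}

\subsection{Revisit Givens Coordinate Descent}

Let $n\ge3$ and let $\L:SO(n)\to\mathbb R$ be continuously differentiable. Inner products and norms are Frobenius unless marked otherwise. Write $R_{ij}(\theta)$ for the rotation by $\theta$ in the plane of axes $i<j$. The matrices $E_{ij}=R_{ij}'(0)/\sqrt2$ are an orthonormal basis of the space $\so(n)$ of skew-symmetric matrices. The gradient $\nabla\L(G)\in\so(n)$ is defined by
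\[
\langle\nabla\L(G),A\rangle=\tfrac{d}{ds}\big|_{s=0}\,\L(Ge^{sA}).
\]
For a set $M$ of disjoint pairs, let $A_M$ be the projection of $A$ onto the span of $\{E_{ij}:(i,j)\in M\}$. Then $e^{A_M}$ is a product of commuting Givens rotations.

\begin{definition}
Fix an integer $m\ge2$ and a distribution on sets $M$ of disjoint pairs that includes each pair with probability $1/m$. A \textbf{Givens step} with rate $s$ draws a fresh $M$ and replaces $G$ by $G^+=G\exp(-s\nabla\L(G)_M)$.
\end{definition}

GCD-R uses a uniform perfect matching, so $m=n-1$. For odd $n$, a uniform maximum matching has $m=n$. A single uniform pair has $m=\binom n2$.

\subsection{Geodesic Reflection}

The Riemannian distance on $SO(n)$ is $d(G,U)=\min\{\|A\|:A\in\so(n),\ Ge^A=U\}$. It satisfies $d\le\pi\sqrt n$ and $\|G-U\|\le d(G,U)\le\frac\pi2\|G-U\|$.

\begin{definition}
The \textbf{reflection} of $W\in SO(n)$ through $X\in SO(n)$ is $XW^\top X$.
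\end{definition}

This is the analogue of the extrapolation $2x-w$. The following standard consequences of nonnegative curvature are all the geometry that Theorem~\ref{thm:main} needs.

\begin{lemma}\label{lem:geo}
For $A,B\in\so(n)$ we have $d(Ge^A,Ge^B)\le\|A-B\|$. If $W=Xe^{-V}$ with $\|V\|=d(X,W)$, then $Y=XW^\top X$ equals $Xe^V$, and for every $U\in SO(n)$,
\begin{equation}\label{eq:para}
d(Y,U)^2+d(W,U)^2\le2d(X,U)^2+2d(X,W)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $C_s=A+s(B-A)$. Then $\frac d{ds}e^{C_s}=\int_0^1e^{uC_s}(B-A)e^{(1-u)C_s}\,du$ has norm at most $\|B-A\|$, which gives the first claim. Next, $XW^\top X=Xe^VX^\top X=Xe^V$. Write $U=Xe^A$ with $\|A\|=d(X,U)$. The left side of \eqref{eq:para} is at most $\|A-V\|^2+\|A+V\|^2=2\|A\|^2+2\|V\|^2$.
\end{proof}

\subsection{Accelerated Block Coordinate Descent Algorithm}

The method takes two smoothness constants $0<\lambda\le\eta$, defined in Assumption~\ref{ass:smooth} below. The choice $\lambda=\eta$ is always allowed. Put $\kappa=\eta/\lambda$. The method has three levels.
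\begin{itemize}
\item A \textbf{sweep} (Algorithm~\ref{alg:sweep}) is GCD-R with a warm-up of the learning rate.
\item A \textbf{run} (Algorithm~\ref{alg:run}) alternates sweeps and reflections. It ends after $T$ sweeps, or earlier if a reflection leaves the level set. We call $T$ its horizon.
\item A \textbf{round} with horizon $T$ repeats $G\gets\textsc{Run}(G,T)$ until it has used at least $10^5\,T$ sweeps.
\end{itemize}
GCD-M starts with $G=G_0$ and performs rounds with horizons $1,2,4,\dots$. Its output $\hat G_k$ after $k$ Givens steps is the current value of $G$. It needs neither $D$, $\L^*$ nor the target accuracy.

\begin{algorithm}[t]
\caption{$\textsc{Sweep}(Y)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Starting from $Y$, take $33m$ Givens steps with rate $s=1/(68\eta)$.
\STATE For $j=1,2,\dots$, while $s_j:=33s\big(\frac m{m-1}\big)^j\le1/\lambda$, take one Givens step with rate $s_j$.
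\STATE Return the last iterate.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Run}(X_0,T)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE $Y_0\gets X_0$.
\FOR{$t=1,\dots,T$}
\STATE $X_t\gets\textsc{Sweep}(Y_{t-1})$, then $Y_t\gets X_tX_{t-1}^\top X_t$.
\STATE If $\L(Y_t)\ge\L(G_0)$, leave the loop.
\ENDFOR
\STATE Return a point of least loss among $X_0$ and the computed $X_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

Since $s_1\le66/(68\eta)$, line 2 of a sweep takes at least one step. Its last rate, denoted by $h$, satisfies
\[
\frac1{2\lambda}\le h\le\frac1\lambda .
\]
As $\log\frac m{m-1}\ge\frac1m$, a sweep has between $33m$ and $m(34+\log\kappa)$ steps.

A step uses $|M|$ directional derivatives and $O(n|M|)$ operations. Since $\E|M|=\binom n2/m$, the $33m$ steps in line 1 already cost order $n^3$ operations. The additional work per sweep is two matrix products and two evaluations of the loss. Apart from evaluating the loss and its derivatives, the amortized cost of a step is therefore $O(n^2)$ for matchings, as in GCD-R, and $O(n)$ for single pairs.

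\subsection{Convergence Analysis}

The results of this section are proved in Appendix~\ref{app:upper}. Assume $F_0>0$, fix any minimizer $G^*$, and put
\[
S=\{G_0\}\cup\{G:\L(G)<\L(G_0)\},\qquad D=\sup_{G\in S}d(G,G^*)\le\pi\sqrt n .
\]

\begin{assumption}\label{ass:convex}
Any two points of $S$ are joined by a minimizing geodesic along which $\L$ is convex.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For all $G\in S$ and $A\in\so(n)$,
\[
\L(Ge^A)\le\L(G)+\langle\nabla\L(G),A\rangle+\tfrac\eta2\|A\|^2 .
\]
The same inequality holds with $\lambda\le\eta$ in place of $\eta$ whenever $A=A_M$ for a set $M$ that can be drawn.
\end{assumption}

With $\lambda=\eta$, these are the assumptions of \citet{jiang}, without uniqueness of the minimizer. As in their proof, convexity on the level set includes the existence of minimizing geodesics inside it. Adding $G_0$ to the level set is harmless. If $\nabla\L(G_0)\ne0$, then $G_0$ is a limit of points of smaller loss, and Assumption~\ref{ass:convex} passes to the limit by compactness. If $\nabla\L(G_0)=0$, then GCD-R never moves.

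The first lemma says that, in expectation, a sweep satisfies the same inequality as a Euclidean proximal step of length $h$. The value $\L(Y)$, which may be large after a reflection, does not appear.

\begin{lemma}\label{lem:sweep}
Let $Y,U\in S$ and $X=\textsc{Sweep}(Y)$. All iterates of the sweep lie in $S$, and
\begin{equation}\label{eq:evi}
\E\big[\tfrac12d(X,U)^2+h(\L(X)-\L(U))\big]\le\tfrac12d(Y,U)^2 .
\end{equation}
\end{lemma}

Now consider a run from $X_0\in S$ whose horizon $T$ is a power of two. Put $F=\L(X_0)-\L^*$ and $\Delta=\L(G_0)-\L(X_0)$, and suppose $F>0$. Let $Z\ge0$ be the decrease of the loss achieved by the run, and let $\sigma\in\{1,\dots,T\}$ be its number of sweeps. Define $q_t=\Pr(\sigma\ge t)$ and
\[
\omega=\max_{b\in\{1,2,4,\dots,T\}}\frac{b^2q_b}{T^2},\qquad
P_T=\max_{U\in SO(n)}\Big\{\L(X_0)-\L(U)-\frac{d(X_0,U)^2}{2hT^2}\Big\}.
\]

\begin{lemma}\label{lem:run}
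The run satisfies
\[
\text{(a) }\ \omega P_T\le75\,\E Z,\qquad
\text{(b) }\ (1-q_T)\Delta\le4\kappa\,\E Z,\qquad
\text{(c) }\ \E Z^2\le6P_T\,\E Z .
\]
\end{lemma}

Part (a) is the source of acceleration: a run that lasts $T$ sweeps is comparable to a proximal step of length $hT^2$. Part (b) says that an early exit is likely only if the run makes progress. Part (c) prevents that progress from being concentrated on rare events. Together they give progress proportional to the time spent.

\begin{lemma}\label{lem:drift}
Let $0<\Lambda\le F$ and $u=2\lambda\Lambda\, d(X_0,G^*)^2/F^2$. If $u\le1$ or $u\le T^2\min\{1,4\Delta/(\kappa\Lambda)\}$, then
\[
\E\frac Z{\Lambda+Z}\ge10^{-4}\,\frac{\E\sigma}T .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, GCD-M satisfies, for every $k\ge1$,
\[
\E\L(\hat G_k)-\L^*\le C\,\frac{\lambda D^2}{K^2}+C\min\Big\{\frac{\eta D^2}{K^2},\ \frac{\eta^2D^4}{F_0K^4}\Big\},
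\qquad K=\frac k{m(1+\log\kappa)} .
\]
In particular, with $\lambda=\eta$ and the random matchings of GCD-R,
\begin{equation}\label{eq:new}
\E\L(\hat G_k)-\L^*\le\frac{2Cn^2\eta D^2}{k^2}\le\frac{2\pi^2Cn^3\eta}{k^2}.
\end{equation}
\end{theorem}

Thus the bound $O(n^3\eta/k)$ given by \eqref{eq:old} improves by a factor of order $k$. The general form also goes beyond what full-gradient acceleration guarantees. The derivatives used in $k$ steps amount to $k/m$ gradients, for which even Nesterov's Euclidean rate is $m^2\eta D^2/k^2$. The leading term in Theorem~\ref{thm:main} is smaller by a factor of order $\kappa/(1+\log\kappa)^2$.

\begin{corollary}\label{cor:growth}
Suppose also that $\L(G)-\L^*\ge\frac\mu2d(G,G^*)^2$ on $S$, with $0<\mu\le\lambda$. Once the error is at most $F_0/(2\kappa)$, any round with horizon $T\ge2\sqrt{\lambda/\mu}$ divides the expected error by at least $32$. For the least such power of two, a round has $O\big(m(1+\log\kappa)\sqrt{\lambda/\mu}\big)$ steps.
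\end{corollary}

The assumptions hold for the PQ distortion with fixed codes, near its optimum.

\begin{corollary}\label{cor:pq}
Let $\L(G)=\frac12\|VG-Q\|^2$ for fixed embeddings $V$ and quantized embeddings $Q$, with $\det(V^\top Q)>0$. Let $V^\top Q=G^*\Sigma$ be the polar decomposition, and let $\nu_1\ge\dots\ge\nu_n>0$ be the eigenvalues of $\Sigma$. If $F_0\le\nu_n/2$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:growth} apply with
\[
\eta=\nu_1,\qquad\lambda=\min\{\nu_1,\ 3\max\nolimits_i\Sigma_{ii}\},\qquad\mu=4\nu_n/\pi^2 .
\]
\end{corollary}

For example, $\Sigma=I+\mathbf 1\mathbf 1^\top$ gives $\eta=n+1$ and $\lambda\le6$.

\section{Lower Bound}

A sharper analysis of GCD-R with rate $1/\eta$ cannot give \eqref{eq:new}. For $k\ge m$, take $\L(G)=\frac{\eta m}{8k}\|G-I\|^2$ and $G_0=R_{12}(\theta_0)$ with $\theta_0>0$ small. A step replaces the angle $\theta$ by $\theta-\frac m{4k}\sin\theta$ with probability $1/m$, and otherwise does nothing. Hence $\E\theta_k\ge\frac34\theta_0$, and the expected error is $\Omega(m\eta D^2/k)$.

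To bound other methods, we adapt the zero-respecting model of \citet{carmon}.

\begin{definition}
In each step, a method chooses a point $G$ and at most $n/2$ pairs by any adaptive, possibly random rule, and receives $\langle\nabla\L(G),E_{ij}\rangle$ for those pairs. Loss values are free. A pair is \textbf{active} once a nonzero derivative has been returned for it. The method is \textbf{zero-respecting} if every point that it queries or outputs is $G_0$ times a product of Givens rotations of active pairs.
\end{definition}

The class contains GCD-R and GCD-M. It also contains the greedy and steepest variants of \citet{jiang}, when they are charged for the derivatives they read.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le\eta$ and $n\le k\le cn^2$. For every zero-respecting method, there is a loss satisfying Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, with $G_0=I$ and a unique minimizer, on which the expected error after $k$ steps is at least $c\,n^2\lambda D^2/k^2$.
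\end{theorem}

The proof is in Appendix~\ref{app:lower}. It places a chain quadratic in the style of \citet{nesterov04} on a hidden torus of $SO(n)$. Taking $\lambda=\eta$ shows that \eqref{eq:new} is optimal in this class and range.

\section{Conclusion}

Occasional reflections improve the rate of Givens coordinate descent from $1/k$ to $1/k^2$, without stronger assumptions or a higher order of amortized arithmetic. The results assume exact derivatives and loss values. The absolute constants, including the length of a round, are large and have not been optimized, and we report no experiments. For $\lambda<\eta$, we do not know whether the logarithm or the second term in Theorem~\ref{thm:main} is necessary.

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu(2018)]{allenzhu}
Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. In \emph{ICML}, 2018.

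\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Fercoq \& Richt\'arik(2015)]{fercoq}
O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem[Fu \& Wibisono(2025)]{fu}
Q.~Fu and A.~Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. arXiv preprint, 2025.

\bibitem[Ge et~al.(2013)]{ge}
T.~Ge, K.~He, Q.~Ke, and J.~Sun. Optimized product quantization for approximate nearest neighbor search. In \emph{CVPR}, 2013.

\bibitem[Gutman \& Ho-Nguyen(2023)]{gutman}
D.~H. Gutman and N.~Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. \emph{Mathematics of Operations Research}, 48(1), 2023.

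\bibitem[Han et~al.(2024)]{han24}
A.~Han, P.~Jawanpuria, and B.~Mishra. Riemannian coordinate descent algorithms on matrix manifolds. arXiv:2406.02225, 2024.

\bibitem[Han et~al.(2025)]{han25}
A.~Han, P.-L. Poirion, and A.~Takeda. Efficient optimization with orthogonality constraint: A randomized Riemannian submanifold method. arXiv:2505.12378, 2025.

\bibitem[Jiang et~al.(2022)]{jiang}
Y.~Jiang, H.~Zhang, Y.~Qiu, Y.~Xiao, B.~Long, and W.-Y. Yang. Givens coordinate descent methods for rotation matrix learning in trainable embedding indexes. In \emph{ICLR}, 2022.

\bibitem[Kim \& Yang(2022)]{kim}
J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. In \emph{ICML}, 2022.

\bibitem[Kong \& Tao(2024)]{kong}
L.~Kong and M.~Tao. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390, 2024.

\bibitem[Lee \& Sidford(2013)]{lee}
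Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013.

\bibitem[Lin et~al.(2015)]{lin}
H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NIPS}, 2015.

\bibitem[Nesterov(2004)]{nesterov04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nesterov(2012)]{nesterov12}
Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2), 2012.

\bibitem[O'Donoghue \& Cand\`es(2015)]{odonoghue}
B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Foundations of Computational Mathematics}, 15, 2015.

\bibitem[Pasechnyuk \& Matyukhin(2021)]{pasechnyuk}
D.~Pasechnyuk and V.~Matyukhin. On the computational efficiency of Catalyst accelerated coordinate descent. arXiv:2103.06688, 2021.

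\bibitem[Shalit \& Chechik(2014)]{shalit}
U.~Shalit and G.~Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. In \emph{ICML}, 2014.

\bibitem[Wang et~al.(2026)]{wang}
X.~Wang, V.~Srinivasan, Q.~Fu, S.~Mitra, A.~Wilson, and A.~Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.

\bibitem[Xu(2026)]{xu}
X.~Xu. Givens rotations for Stiefel manifold optimization. arXiv:2612.00854, 2026.

\bibitem[Zhou(2026)]{zhou}
D.~Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331, 2026.

\end{thebibliography}

\appendix

\section{Convergence Results}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
\emph{One step.} Let $G\in S$, $g=\nabla\L(G)$ and $0<s\le1/\lambda$. Assumption~\ref{ass:smooth} gives
\begin{equation}\label{eq:descent}
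\L(G)-\L(G^+)\ge\tfrac s2\|g_M\|^2 .
\end{equation}
So either $G^+=G$ or the loss strictly decreases, and $G^+\in S$ in both cases. By Assumption~\ref{ass:convex}, we can write $U=Ge^A$ with $\|A\|=d(G,U)$ and $\langle g,A\rangle\le\L(U)-\L(G)$. Lemma~\ref{lem:geo} gives $d(G^+,U)^2\le\|A+sg_M\|^2$. Expanding, and using $\E g_M=g/m$ and \eqref{eq:descent}, we obtain the analogue of a Euclidean estimate of \citet{nesterov12}:
\begin{equation}\label{eq:step}
\tfrac12\E d(G^+,U)^2\le\tfrac12d(G,U)^2-\tfrac sm(\L(G)-\L(U))+s\,\E[\L(G)-\L(G^+)].
\end{equation}

\emph{Constant rate.} Let $s=1/(68\eta)$ and $N=33m$, and let $W_0=Y,W_1,\dots,W_N$ be the iterates of line 1. Put $a_i=\L(Y)-\E\L(W_i)$, so that $0=a_0\le a_1\le\cdots$. Summing \eqref{eq:step} gives
\begin{equation}\label{eq:sum}
\tfrac12\E d(W_i,U)^2\le\tfrac12d(Y,U)^2-\tfrac{si}m(\L(Y)-\L(U))+\tfrac sm\sum_{j<i}a_j+sa_i .
\end{equation}
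The choice $U=Y$ shows that $\E d(W_i,Y)^2\le2b_ia_i$, where $b_i=s(m+i)/m\le1/(2\eta)$. Assumption~\ref{ass:smooth} at $W_i$ gives
\[
\L(Y)-\L(W_i)\le\|\nabla\L(W_i)\|\,d(W_i,Y)+\tfrac\eta2d(W_i,Y)^2 .
\]
By Cauchy--Schwarz, $a_i\le(2b_ia_i\,\E\|\nabla\L(W_i)\|^2)^{1/2}+a_i/2$. Hence $\E\|\nabla\L(W_i)\|^2\ge a_i/(8b_i)$, and \eqref{eq:descent} yields
\[
a_{i+1}-a_i\ge\frac s{2m}\cdot\frac{a_i}{8b_i}=\frac{a_i}{16(m+i)} .
\]
Summation by parts now gives
\[
\frac1{16}\sum_{i<N}a_i\le\sum_{i<N}(m+i)(a_{i+1}-a_i)\le34m\,a_N-\sum_{i<N}a_i ,
\]
so $\sum_{i<N}a_i\le32m\,a_N$. Substituting in \eqref{eq:sum} with $i=N$ proves \eqref{eq:evi} for $W_N$, with $33s$ in place of $h$.

\emph{Increasing rate.} Put $s_0=33s$. Since $s_j(1-1/m)=s_{j-1}$, inequality \eqref{eq:step} for the rate $s_j$ reads
\[
\E\big[\tfrac12d(G^+,U)^2+s_j(\L(G^+)-\L(U))\big]\le\tfrac12d(G,U)^2+s_{j-1}(\L(G)-\L(U)).
\]
Induction on $j$ finishes the proof.
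\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Put $X_{-1}=X_0$, so that $Y_t=X_tX_{t-1}^\top X_t$ also for $t=0$. For $0\le t\le\sigma$, let
\[
p_t=\L(X_0)-\L(X_t),\qquad v_t=d(X_t,X_{t-1}).
\]
Then $Z=\max_{0\le t\le\sigma}p_t$. Write $z=\E Z$ and $P=P_T$, and let $\E_t$ denote expectation given the first $t$ sweeps. These sweeps determine the event $\{\sigma>t\}$, and on this event $X_t,Y_t\in S$.

\emph{Energy.} On $\{\sigma>t\}$, apply \eqref{eq:evi} with $U=X_t$. Since $d(Y_t,X_t)\le v_t$, we get
\[
\E_t[v_{t+1}^2-2hp_{t+1}]\le v_t^2-2hp_t .
\]
Let $\ell_b=\sum_{t=1}^{b\wedge\sigma}v_t$. As $v_0=p_0=0$, optional stopping and Minkowski's inequality give, for all $t,b\le T$,
\begin{equation}\label{eq:energy}
\E v_{t\wedge\sigma}^2\le2h\,\E p_{t\wedge\sigma}\le2hz,\qquad\E\ell_b^2\le2hb^2z .
\end{equation}

\emph{The proximal value.} Moving a fraction $\theta\in[0,1]$ along the geodesic of Assumption~\ref{ass:convex} from $X_0$ to a point $X\in S$ shows that
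\begin{equation}\label{eq:prox}
P_T\ge\theta(\L(X_0)-\L(X))-\frac{\theta^2d(X_0,X)^2}{2hT^2}.
\end{equation}
Taking $X=G^*$ and small $\theta$ gives $P>0$. Hence any maximizer in the definition of $P_T$ lies in $S$.

\emph{Part (a).} Let $U$ be such a maximizer. Put $r=d(X_0,U)$ and $\Gamma=\L(X_0)-\L(U)=P+r^2/(2hT^2)$, and let
\[
w_t=\tfrac12d(X_t,U)^2-\tfrac12d(X_{t-1},U)^2 .
\]
On $\{\sigma>t\}$, inequalities \eqref{eq:evi} and \eqref{eq:para} give
\[
\E_t[w_{t+1}-w_t]\le v_t^2+h\,\E_tp_{t+1}-h\Gamma .
\]
Let $b$ attain the maximum defining $\omega$, and put $a=\lfloor b/2\rfloor$. Then $\Pr(\sigma>a)\le4q_b$. Indeed, $q_b=1$ if $b=1$, and otherwise maximality gives $q_a\le4q_b$. Multiply the last display by $\mathbf 1_{\sigma>t}$, take expectations, and sum over $a\le t<b$. Using \eqref{eq:energy} and $\Pr(\sigma>t)\ge q_b$, we find
\[
\E\big[\mathbf 1_{\sigma>a}(w_{b\wedge\sigma}-w_{a\wedge\sigma})\big]\le(b-a)\,h\,(3z-\Gamma q_b).
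\]
For $t\le b\wedge\sigma$, the triangle inequality gives $|w_t|\le(r+\ell_b)v_t$. By Cauchy--Schwarz and \eqref{eq:energy}, for $t\in\{a,b\}$,
\[
\E\big[\mathbf 1_{\sigma>a}|w_{t\wedge\sigma}|\big]\le\big(2r\sqrt{q_b}+b\sqrt{2hz}\big)\sqrt{2hz}.
\]
Combining these bounds with $b-a\ge b/2$, and then using the AM--GM inequality,
\[
\Gamma q_b\le11z+\frac{8r}b\sqrt{\frac{2q_bz}h}\le11z+\frac{r^2q_b}{2hT^2}+\frac{64T^2z}{b^2}.
\]
Therefore $Pq_b\le75T^2z/b^2$, which is (a).

\emph{Part (b).} By Lemma~\ref{lem:geo}, the points $Y_\sigma$ and $X_{\sigma-1}$ are $X_\sigma e^{\pm V}$ with $\|V\|=v_\sigma$. Adding Assumption~\ref{ass:smooth} for $V$ and for $-V$ gives $\L(Y_\sigma)+\L(X_{\sigma-1})\le2\L(X_\sigma)+\eta v_\sigma^2$. If $\sigma<T$, then $\L(Y_\sigma)\ge\L(G_0)$, and so
\[
\Delta\le p_{\sigma-1}-2p_\sigma+\eta v_\sigma^2\le2(Z-p_\sigma)+\eta v_\sigma^2 .
\]
The last expression is nonnegative on every outcome. By \eqref{eq:energy}, $\E p_\sigma\ge0$, so its expectation is at most $2z+2\eta hz\le4\kappa z$. This proves (b).

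\emph{Part (c).} If $Z>2P$, apply \eqref{eq:prox} to the output of the run, with $\theta=2P/Z$. The output is within distance $\ell_T$ of $X_0$, so $Z^2\le2P\ell_T^2/(hT^2)$. In all cases, therefore, $Z^2\le2PZ+2P\ell_T^2/(hT^2)$. Take expectations and use \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Inequality \eqref{eq:prox} holds for every horizon $t$. With $X=G^*$ and $\theta=\Lambda/F$, it gives $P_t\ge\Lambda(1-u/(2t^2))$. Thus $P_t\ge\Lambda/2$ whenever $t^2\ge u$. With $X$ a maximizer for $P_{2t}$ and $\theta=1/4$, it gives $P_{2t}\le4P_t$.

Let $\tau\in\{1,2,4,\dots\}$ be least with $P_\tau\ge\Lambda/2$. Either hypothesis implies $u\le T^2$, so $\tau\le T$. The first $\tau\wedge\sigma$ sweeps form a run with horizon $\tau$, which has the same $q_t$ for $t\le\tau$. Let $Z'\le Z$ and $\omega'$ refer to this shorter run, and put $y=\E Z'/\Lambda$. This is positive by Lemma~\ref{lem:run}(a). By Cauchy--Schwarz and Lemma~\ref{lem:run}(c),
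\begin{equation}\label{eq:cs}
\E\frac Z{\Lambda+Z}\ge\E\frac{Z'}{\Lambda+Z'}\ge\frac{(\E Z')^2}{\E[Z'(\Lambda+Z')]}\ge\frac{\E Z'}{\Lambda+6P_\tau}.
\end{equation}
If $\tau=1$, then $\omega'=1$ and the right side is at least $(P_1/75)/(8P_1)=1/600$. This suffices because $\sigma\le T$.

Suppose $\tau\ge2$. Minimality gives $P_\tau<2\Lambda$ and $\tau^2<4u$. In particular $u>1$, so the second hypothesis holds. The right side of \eqref{eq:cs} is at least $y/13$. As $13\cdot705<10^4$, it remains to show that $\E\sigma/T\le705y$.

Lemma~\ref{lem:run}(a) gives $\omega'\le150y$. If $\omega'\ge1/2$, then $\E\sigma/T\le1\le300y$. Otherwise $q_\tau\le\omega'<1/2$, so Lemma~\ref{lem:run}(b) gives $\Delta\le8\kappa\Lambda y$. Hence
\[
\frac{\tau^2}{T^2}<\frac{4u}{T^2}\le\frac{16\Delta}{\kappa\Lambda}\le128y .
\]
For $t\le\tau$, rounding $t$ down to a power of two shows that $q_t\le\min\{1,4\omega'\tau^2/t^2\}$. For $t>\tau$ we have $q_t\le q_\tau\le\omega'$. Therefore
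\[
\E\sigma=\sum_{t=1}^Tq_t\le\int_0^\infty\min\{1,4\omega'\tau^2/x^2\}\,dx+T\omega'=4\tau\sqrt{\omega'}+T\omega' .
\]
It follows that $\E\sigma/T\le(4\sqrt{128\cdot150}+150)\,y\le705y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=\lambda D^2/F_0$, $\beta=\eta D^2/F_0$ and $\Delta_0=F_0/(16\beta)$. Assumption~\ref{ass:smooth} at $G^*$ gives $\beta\ge2$. To a point of $S$ with error $F$ and $\Delta=F_0-F$, assign the potential
\[
\Phi=\frac F{\Delta+\Delta_0}.
\]
The potential never increases from one run to the next. More precisely, if $F>0$ and $\Lambda=\min\{F,\Delta+\Delta_0\}$, then a run changes it to
\begin{equation}\label{eq:phi}
\Phi^+=\frac{F-Z}{\Delta+\Delta_0+Z}\le\Phi\Big(1-\frac Z{\Lambda+Z}\Big).
\end{equation}
For the round with horizon $T=2^j$, define $\varepsilon_j=4\alpha/T^2+4\beta^2/T^4$.

\emph{Lemma~\ref{lem:drift} applies whenever $\Phi\ge\varepsilon_j$.} If $\Delta\le\Delta_0$, then $F\ge F_0/2$ and $\Lambda\le2\Delta_0$, so $u\le16\beta\Delta_0/F_0=1$. Now let $\Delta>\Delta_0$. We have $\Lambda/F=\min\{1,1/\Phi\}$ and $F_0/F\le1+1/\Phi$. Consequently
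\[
u\le2\alpha\cdot\frac\Lambda F\cdot\frac{F_0}F\le\frac{4\alpha}\Phi\le T^2 .
\]
Also $\Lambda/\Delta\le2\Lambda/(\Delta+\Delta_0)=2\min\{1,\Phi\}\le2\sqrt\Phi$. Since $\kappa\alpha=\beta$,
\[
u\cdot\frac{\kappa\Lambda}{4\Delta}\le\frac{2\beta}{\sqrt\Phi}\le T^2 .
\]
These two bounds are the second hypothesis of the lemma.

\emph{One round.} Put $c_0=10^{-4}$. We have $e^{c_0\sigma/(2T)}\le1+c_0\sigma/T$ and $\Phi^+\le\Phi$. So whenever $\Phi\ge\varepsilon_j$, Lemma~\ref{lem:drift} and \eqref{eq:phi} give, conditionally on the past,
\[
\E\big[\Phi^+e^{c_0\sigma/(2T)}\big]\le\E\Phi^++c_0\Phi\,\E\sigma/T\le\Phi .
\]
Let $N$ count the sweeps used so far in the round. Observe $\Phi e^{c_0N/(2T)}$ between runs, and stop when $\Phi<\varepsilon_j$ or $N\ge10^5T$. This process is a supermartingale, and the stopping time is bounded. When it stops, either $\Phi<\varepsilon_j$ or the exponential factor is at least $e^5>32$. Writing $\Phi_j$ for the potential at the start of round $j$, we conclude that
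\begin{equation}\label{eq:round}
\E\Phi_{j+1}\le\varepsilon_j+\tfrac1{32}\E\Phi_j .
\end{equation}

\emph{All rounds.} We have $\Phi_0=16\beta\le32\varepsilon_0$ and $\varepsilon_j\le16\varepsilon_{j+1}$. So \eqref{eq:round} gives $\E\Phi_j\le32\varepsilon_j$ by induction. Since $F\le2F_0\Phi$, the expected error at the start of round $j$ is at most
\[
256\Big(\frac{\lambda D^2}{4^j}+\frac{\eta^2D^4}{F_0\,16^j}\Big).
\]
Round $j$ has at most $(10^5+1)2^j$ sweeps, each of at most $34m(1+\log\kappa)$ steps. Put $C_1=34(10^5+1)$, and let $j\ge0$ be the largest integer with $C_1(2^j-1)\le K$. Then rounds $0,\dots,j-1$ are always complete after $k$ steps, and $2^j>K/(2C_1)$. The loss of the output never increases, and its error is at most $F_0$. Hence, for an absolute constant $C\ge1$,
\[
\E\L(\hat G_k)-\L^*\le\frac{C\lambda D^2}{K^2}+\min\Big\{F_0,\ \frac{C\eta^2D^4}{F_0K^4}\Big\}.
\]
The minimum is at most the geometric mean of its entries, which is $\sqrt C\,\eta D^2/K^2$. The theorem follows.
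\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Take $\Lambda=F>0$. Quadratic growth gives $u\le4\lambda/\mu\le T^2$, and $\Delta\ge F_0/2\ge\kappa F$. So Lemma~\ref{lem:drift} applies to every run that does not start at a minimizer. Since $F-Z\le F(1-Z/(F+Z))$, the proof of \eqref{eq:round} works with $F$ in place of $\Phi$, stopping when $F=0$ or the round ends. The additive term is then zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pq}]
Put $H=G^{*\top}G$ and $W=\Sigma H$. The error at $G$ is
\[
F(G)=\Tr(\Sigma-W)=\tfrac12\|\Sigma^{1/2}(H-I)\|^2\ge\tfrac{\nu_n}2\|H-I\|^2 ,
\]
which gives the value of $\mu$. The second derivative of $\L(Ge^{sA})$ at $s=0$ is $\Tr(WA^\top A)\le\nu_1\|A\|^2$, for every $G$. This gives $\eta$.

The $i$-th largest eigenvalue of $(W+W^\top)/2$ is at most the $i$-th largest singular value of $W$ \citep[Proposition III.5.1]{bhatia}, which is $\nu_i$. The differences sum to $F(G)$. So if $F(G)\le\nu_n$, then $W+W^\top$ is positive semidefinite and the second derivative is nonnegative.

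Let $U,U'\in S$, and let $U_s,U'_s$ for $s\in[0,1]$ be minimizing geodesics from $G^*$ to these points. Along such a geodesic, $F(G^*e^{sA})=\Tr\big(\Sigma(I-\cos(s\sqrt{A^\top A}))\big)$ is nondecreasing, because $\|A\|_{\rm op}\le\pi$. Thus $F\le F_0$ and $\|H-I\|\le1$ along both geodesics. The nonzero singular values of $H-I$ come in equal pairs, so $\|U_s-U'_s\|_{\rm op}\le\sqrt2<2$. The minimizing geodesic from $U_s$ to $U'_s$ is therefore given by the principal logarithm, and it depends continuously on $s$. The maximum of $F$ on it is continuous in $s$ and vanishes at $s=0$. It cannot lie in $(F_0,\nu_n]$, since $\L$ would then be convex on that geodesic. So it is at most $F_0$ at $s=1$, which proves Assumption~\ref{ass:convex}.

Finally, let $\gamma=\max_i\Sigma_{ii}\ge\nu_n$. For $G\in S$, Cauchy--Schwarz gives $|W_{ij}-\Sigma_{ij}|\le(2\Sigma_{ii}F(G))^{1/2}\le\gamma$. Let $A=\sum_{(i,j)\in M}\theta_{ij}R'_{ij}(0)$. Both $1-\cos\theta$ and $|\theta-\sin\theta|$ are at most $\theta^2/2$. So the Taylor remainder in Assumption~\ref{ass:smooth} is
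\[
-\Tr\big(W(e^A-I-A)\big)\le\sum_{(i,j)\in M}\frac{\theta_{ij}^2}2\big(|W_{ii}+W_{jj}|+|W_{ij}-W_{ji}|\big)\le\frac{3\gamma}2\|A\|^2 .\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\le k\le n^2/520$ and $J=2\lceil64k/n\rceil$, so that $128k/n\le J\le130k/n\le n/4$. Draw a uniformly random sequence $e_1,\dots,e_J$ of disjoint pairs. Put $x_l=\langle E_{e_l},G\rangle$, $\rho=\|G-I\|$ and $\delta=1/(200J^3)$, and define
\[
\L(G)=\phi(x)+\frac{\rho^2}{4J^2},\qquad
\phi(x)=\frac12\sum_{l<J}(x_l-x_{l+1})^2-\frac\delta Jx_1 .
\]
Then $\L(I)=0$, $|x_l|\le\sqrt2$, $\sum_lx_l^2\le\rho^2$ and $\rho^2=2n-2\Tr G$. Let $N=\sum_l\partial_l\phi(x)E_{e_l}$. The gradient $\nabla\L(G)$ is the skew-symmetric part of $G^\top(N-I/(2J^2))$.

\emph{The assumptions hold.} The Hessian of $\phi$ lies between $0$ and $4I$, and $\|N\|_{\rm op}\le4\max_l|x_l|+\delta$. The second derivative of $\L(Ge^{sA})$ at $s=0$ is the contribution of that Hessian plus $\langle N-I/(2J^2),GA^2\rangle$. Hence
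\begin{equation}\label{eq:hess}
\Big(\frac1{2J^2}-5\rho-\delta\Big)\|A\|^2\le\frac{d^2}{ds^2}\Big|_{s=0}\L(Ge^{sA})\le12\|A\|^2 .
\end{equation}
So Assumption~\ref{ass:smooth} holds with both constants equal to $12$.

Let $a=\big(\sum_{l<J}(x_l-x_{l+1})^2\big)^{1/2}$. Some $|x_l|$ is at most $\rho/\sqrt J$, so $|x_1|\le\sqrt J\,a+\rho/\sqrt J$. For $G\in S$ it follows that
\[
0\ge\frac{a^2}2-\frac{\delta a}{\sqrt J}-\frac{\delta\rho}{J^{3/2}}+\frac{\rho^2}{4J^2}
\ge-\frac{\delta^2}{2J}-\frac{\delta\rho}{J^{3/2}}+\frac{\rho^2}{4J^2}.
\]
Thus $\rho\le(2+\sqrt6)\delta\sqrt J$ and $d(I,G)\le7\delta\sqrt J$. Consequently $D\le14\delta\sqrt J$, and minimizing geodesics between points of $S$ stay within distance $14\delta\sqrt J$ of $I$. There the left coefficient in \eqref{eq:hess} is positive. This proves Assumption~\ref{ass:convex} and uniqueness of the minimizer.

\emph{Half of the chain is not enough.} Take $G=\prod_lR_{e_l}(\theta)$ with $\sqrt2\sin\theta=\delta$ and $0<\theta<\pi/2$. Then every $x_l$ equals $\delta$ and $\rho^2\le2J\delta^2$, so $\L^*\le-\delta^2/(2J)$. Let $\mathbb T_j$ be the torus generated by the rotations of $e_1,\dots,e_j$. On $\mathbb T_{J/2}$ we have $x_{J/2+1}=0$, so $a^2\ge2x_1^2/J$ and $\L\ge(x_1^2-\delta x_1)/J\ge-\delta^2/(4J)$. Every point of $\mathbb T_{J/2}$ therefore has error at least $\delta^2/(4J)$.

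\emph{The chain is found slowly.} Let $G\in\mathbb T_j$ with $j<J$. The formula for the gradient shows that it is supported on $e_1,\dots,e_{j+1}$. The loss and the numerical values of these $j+1$ derivatives depend only on $G$ and $e_1,\dots,e_j$.

When $e_1,\dots,e_j$ have been revealed, declare $e_{j+1}$ revealed at the first later step that queries it. By induction, every active pair is revealed, and the method stays in $\mathbb T_j$ while $j$ pairs are revealed. Let $0\le j<J/2$. Up to the moment when $j$ pairs have been revealed, the answers depend only on $e_1,\dots,e_j$. At that moment $e_{j+1}$ is conditionally uniform among $\binom{n-2j}2\ge n^2/8$ pairs. Later answers do not depend on it until it is queried. Call stage $j$ \emph{short} if $e_{j+1}$ is revealed within $n/32$ further steps. This has probability at most
\[
\frac{(n/32)(n/2)}{n^2/8}=\frac18 .
\]
If $J/2$ pairs are revealed within $k\le nJ/128$ steps, then at least $J/4$ of the first $J/2$ stages are short. The expected number of short stages among them is at most $J/16$. By Markov's inequality, the output lies in $\mathbb T_{J/2}$ with probability at least $3/4$.

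By averaging, some fixed sequence $e_1,\dots,e_J$ gives expected error at least
\[
\frac34\cdot\frac{\delta^2}{4J}\ge\frac3{16}\cdot\frac{D^2}{196J^2}\ge\frac3{16\cdot196\cdot130^2}\cdot\frac{n^2D^2}{k^2}.
\]
Multiplying $\L$ by $\lambda/12$ throughout completes the proof.
\end{proof}

\end{document}
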